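\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\tilde p}
\newcommand{\W}{\mathsf{W}}
\allowdisplaybreaks

\begin{document}

\title{Consistent Clustering with a Slowly Vanishing Truncation\\ in the Quasi-Bernoulli Stick-Breaking Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quasi-Bernoulli stick-breaking process multiplies the remaining stick, at random steps, by a small constant $\epsilon$. Its known consistency guarantee requires $\epsilon$ to vanish faster than $1/n^2$, and $\epsilon$ is kept positive to help the sampler open new clusters. We ask how large $\epsilon$ can be, and when it does help. We show that no rate is needed if one reports the index $K$ of the first such step, in place of the number of occupied clusters. For Gaussian location mixtures, we find the limiting posterior probability that $K$ is the true number of components; $K$ is consistent if and only if $\epsilon\to0$. For slowly vanishing $\epsilon$, the result extends, under an integrability condition, to Gaussian components with unknown covariances and to Laplace components. The choice matters for computation. At every rate for which the number of occupied clusters is consistent, a conditional sampler started from one cluster needs polynomially many iterations to find a second group. With a slowly vanishing $\epsilon$, a blocked Gibbs sampler brings the average log-likelihood within any fixed tolerance of its global maximum in $(\log n)^{2+o(1)}$ iterations.
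\end{abstract}

\section{Introduction}

A mixture model treats the observations $y=(y_1,\dots,y_n)$ as independent draws from
\[
f_P=\sum_k w_kf_{\theta_k},\qquad P=\sum_kw_k\delta_{\theta_k}.
\]
When the number of groups is unknown, it is convenient to allow infinitely many components, with stick-breaking weights $w_k=v_k\prod_{l<k}(1-v_l)$. The number of groups is then usually estimated by the number $T$ of components that receive an observation.

For Dirichlet and Pitman--Yor process mixtures, $T$ is inconsistent \citep{mh14}. Known remedies include a prior on a finite number of components \citep{nobile,mh18}, post-processing of the mixing measure \citep{guha}, and, for certain kernels, a prior on the concentration parameter \citep{alrz}. \citet{zmd} proposed a remedy inside the stick-breaking construction. At each break, with a fixed probability, the remaining stick is multiplied by $\epsilon$; we call this a \emph{cut}. They proved that $T$ is consistent when $\epsilon=o(n^{-2-r})$, for an integer $r\ge0$ determined by the prior, by comparison with the finite mixture at $\epsilon=0$. They recommend $\epsilon>0$ on computational grounds. At their rate, however, the components behind the first cut have total weight below $n^{-2}$ and almost never receive an observation. Can $\epsilon$ be large enough to help the sampler, while the posterior still finds the true number $k_0$ of components?

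We show that the answer is no for $T$, and yes for the position $K$ of the first cut. For Gaussian location mixtures, uniformly over $\epsilon$ up to any level below the smallest true weight,
\[
p_\epsilon(K=k_0\mid y)=\frac{1-\tp}{1-\tp+\tp\,\epsilon^\alpha}+o_P(1),
\]
where $\tp$ and $\alpha$ are the other two parameters of the prior. Thus $\epsilon$ may vanish arbitrarily slowly. For slowly vanishing $\epsilon$ we prove the same formula for a class of kernels that includes location--scale families. The closest result is that of \citet{asc26}, who shows that a Dirichlet process location mixture puts nearly all its mass on the first $k_0$ sticks. Our argument also extends that theorem to unknown covariances, where infinite mixing measures are not identifiable.

Consistency of $T$ forces $n\epsilon\to0$. In that range, we show that samplers which alternate between sticks and allocations stay at essentially one cluster for polynomially many iterations. In contrast, a blocked Gibbs sampler reaches a nearly optimal fit in $\epsilon^{-C}(\log n)^2$ iterations. Earlier analyses of mixture samplers concern other obstacles: local modes at a fixed number of components \citep{tosh}, the two modes of a symmetric mixture \citep{mou}, and the slow diffusion of cluster sizes \citep{amz}. The obstacle studied here is created by the prior.

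\section{The First Cut of the Quasi-Bernoulli Process}

This section defines the first cut and determines its posterior behavior. All proofs are in the appendix.

\subsection{Prior Construction}

Fix $\alpha>0$ and $\tp\in(0,1)$. Under the prior $\Pi$ of \citet{zmd}, the variables
\[
b_k\sim\tp\,\delta_1+(1-\tp)\,\delta_\epsilon,\qquad \beta_k\sim\mathrm{Beta}(\alpha,1),\qquad\theta_k\sim\mathcal G
\]
are independent, and
\[
x_k=1-v_k=b_k\beta_k,\qquad R_k=\prod_{l<k}x_l,\qquad w_k=v_kR_k .
\]
Each observation has an allocation $z_i\sim\mathrm{Categorical}(w)$, and $y_i\sim f_{\theta_{z_i}}$. The allocations induce a partition $\mathcal A$ with $T$ blocks. The value $\epsilon=1$ gives the Dirichlet process. For $\epsilon<1$, let
\[
K=\min\{k:b_k=\epsilon\}.
\]
We write $Q_k$ for the normalized part of $P$ with labels above $k$. It has the same law as $P$ and is independent of the first $k$ breaks and atoms.

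Throughout, $\Theta\subset\mathbb R^d$ is compact and convex, and $\mathcal G$ has a density on $\Theta$ bounded away from zero and infinity. In this section the data are drawn from $f_0=f_{P_0}$, where $P_0=\sum_{j\le k_0}w^0_j\delta_{\theta^0_j}$ has positive weights and distinct atoms in the interior of $\Theta$. We fix $0<\epsilon_0<\min_jw_j^0$ and put $\kappa=k_0(d+1)-1$. The positive constants $c,C$ may change from line to line and never depend on $n$ or $\epsilon$.

The likelihood depends on $b_k$ only through $x_k$. Given $x_k$, the probability of a cut at $k$ is zero if $x_k>\epsilon$, and otherwise equals
\[
\varrho(\epsilon)=\frac{1-\tp}{1-\tp+\tp\,\epsilon^\alpha}.
\]
Hence, for every data set, the event $\mathcal E=\{x_1,\dots,x_{k_0-1}>\epsilon\ge x_{k_0}\}$ satisfies
\begin{equation}\label{eq:squeeze}
\varrho(\epsilon)\,p_\epsilon(\mathcal E\mid y)\le p_\epsilon(K=k_0\mid y)\le\varrho(\epsilon).
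\end{equation}
The task is to show that the posterior concentrates on $\mathcal E$.

\subsection{Consistent Estimation of the Number of Components}

Consider first the \emph{Gaussian location model} $f_\theta=\mathrm N(\theta,I_d)$. Let $V_1,\dots,V_{k_0}$ be the Voronoi cells of the true atoms in $\Theta$, let $\rho(\theta)=\min_j|\theta-\theta_j^0|^2$, and set
\[
D(P)=\int\rho\,dP+\sum_j|P(V_j)-w_j^0|+\sum_j\Bigl|\int_{V_j}(\theta-\theta_j^0)\,dP\Bigr| .
\]
This is a version of the pseudodistance of \citet{gvh}. The next lemma is an empirical form of their local geometry theorem. Write $\ell(P)=n^{-1}\sum_i\log f_P(y_i)$.

\begin{lemma}\label{lem:lik}
In the Gaussian location model there are random variables $Z_n=O_P(1)$ such that, with probability tending to one, every probability measure $P$ on $\Theta$ satisfies
\[
-Z_n-CnD(P)^2\le n\{\ell(P)-\ell(P_0)\}\le Z_n-cnD(P)^2 .
\]
\end{lemma}

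It remains to compare prior masses. The order of $\Pi(D\le s)$ depends on $\epsilon$ in a complicated way, because a component of weight about $\epsilon$ may sit near a true atom and be followed by another cut, and so on. We avoid computing this order. Under the prior, put $q=\int\rho\,dP$ and
\[
H(s)=\E\{\min(1,s/q)^\alpha\}.
\]
Then $H$ is nondecreasing, $H(ts)\le t^\alpha H(s)$ for $t\ge1$, and $H(s)\ge cs^\alpha$ for $s\le1$.

\begin{lemma}\label{lem:prior}
Let $s_0=(\min_jw_j^0-\epsilon_0)/2$ and $\nu=\alpha/(1+8\alpha)$. For $0<\epsilon\le\epsilon_0$ and $0<s\le s_0$,
\[
cs^\kappa H(s/\epsilon)\le\Pi(D\le s)\le Cs^\kappa H(s/\epsilon),\qquad
\Pi(D\le s,\ \mathcal E^c)\le Cs^{\kappa+\nu}H(s/\epsilon).
\]
\end{lemma}

The unknown factor $H$ cancels in the posterior, which gives the main result.

\begin{theorem}[Posterior of the first cut]\label{thm:K}
In the Gaussian location model,
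\[
\sup_{0<\epsilon\le\epsilon_0}\bigl|p_\epsilon(K=k_0\mid y)-\varrho(\epsilon)\bigr|=O_P(n^{-\nu/2}).
\]
For any sequence $\epsilon(n)\in(0,1)$, we have $p_{\epsilon(n)}(K=k_0\mid y)\to1$ in probability if and only if $\epsilon(n)\to0$.
\end{theorem}

The theorem holds at every $P_0$ as above, with no exceptional null set. It also covers a fixed $\epsilon$, for which the prior does not depend on $n$. The posterior mode of $K$ is then consistent whenever $\epsilon<\min_jw_j^0$ and $\tp\epsilon^\alpha<1-\tp$. For example, with $\tp=0.9$, $\alpha=1$ and $\epsilon=10^{-3}$, the limiting posterior probability of $k_0$ exceeds $0.99$.

\subsection{Components with Unknown Scale}

Lemma~\ref{lem:lik} fails when the scale is unknown, since a Gaussian density is itself a mixture of narrower ones. A different argument covers such kernels when $\epsilon$ vanishes slowly. Let $\Psi(\theta)$ be the sequence of all moments of $f_\theta$, including the moment of order zero. We assume:
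\begin{itemize}
\item[(C1)] $\Theta$ is semi-algebraic, and each moment is a polynomial in $\theta$.
\item[(C2)] For any distinct $\theta_1,\dots,\theta_m\in\Theta$, the sequences $\Psi(\theta_j)$ and their first partial derivatives are linearly independent.
\item[(C3)] The map $\theta\mapsto f_\theta$ is Lipschitz in Hellinger distance, and $\sup_{\theta}\int f_\theta^2/f_0<\infty$.
\end{itemize}

\begin{theorem}\label{thm:general}
Assume (C1)--(C3), and let $\zeta\in(0,1/4)$. There is $a>0$ such that, for any sequence $\epsilon=\epsilon(n)\in[n^{-a},1]$, the following event has posterior probability tending to one in probability: $\sum_{k>k_0}w_k\le n^{-1/2+\zeta}$, and the first $k_0$ weights and atoms are within $Cn^{-1/2+\zeta}$ of the true ones, up to permutation. If also $\epsilon\le\epsilon_0$, then
\[
p_\epsilon(K=k_0\mid y)=\varrho(\epsilon)+o_P(1).
\]
\end{theorem}

We check the conditions in the appendix for the two kernel families simulated by \citet{zmd}. They hold for $\mathrm N(\mu,\Sigma)$ with $\theta=(\mu,\Sigma)$ if, for some $j$, we have $0\prec\Sigma\prec2\Sigma_j^0$ throughout a semi-algebraic $\Theta$. They hold for Laplace components if the scales in such a $\Theta$ are positive and less than twice the largest true scale.

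\subsection{Comparison with the Dirichlet Process}

For $\epsilon=1$ and smooth location families, the first assertion of Theorem~\ref{thm:general} is Theorem~2 and Corollary~1 of \citet{asc26}. Like that paper and \citet{rm}, we compare the prior mass of redundant configurations with a lower bound on the evidence. Two ingredients are new. Lemma~\ref{lem:prior} makes the comparison uniformly in $\epsilon$, without an explicit rate for the evidence. The proof of Theorem~\ref{thm:general} dispenses with the inequality of \citet{gvh}, which restricts the earlier argument to location families. It shows that measures with many sizable atoms are too unlikely under the prior to match the moments of $f_0$, even when some of them do match.

\section{Posterior Sampling Algorithms}

We return to the Gaussian location model. Reporting $T$ in place of $K$ restricts $\epsilon$ as follows.

\begin{lemma}\label{lem:T}
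Let $\epsilon(n)\in(0,\epsilon_0]$. If $p_{\epsilon(n)}(T=k_0\mid y)\to1$ in probability under $f_0$, then $n\epsilon(n)\to0$.
\end{lemma}

The next two theorems treat the data as fixed. They require only that, for a constant $B$,
\begin{equation}\label{eq:data}
\frac1n\sum_{i=1}^n(1+|y_i|)^2\Lambda_i^2\le B,\qquad\text{where }\Lambda_i=\sup_{\theta,\theta'\in\Theta}\frac{f_\theta(y_i)}{f_{\theta'}(y_i)} .
\end{equation}
For samples from any sub-Gaussian law, \eqref{eq:data} holds for some $B$ and all large $n$, almost surely. We measure the fit of a draw by
\[
\Delta(P)=\sup_{P'}\ell(P')-\ell(P),
\]
where the supremum is over all probability measures on $\Theta$.

\subsection{Rapidly Vanishing Truncation}

By a \emph{conditional sampler} we mean any sequence of updates, possibly with auxiliary variables, each of which preserves the posterior and leaves either $K$ or $\mathcal A$ unchanged. This includes the slice sampler of \citet{zmd}, the sampler of Section~\ref{sec:fast}, and any added label-switching moves.

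\begin{theorem}[Slow escape]\label{thm:slow}
Assume \eqref{eq:data} and $n\epsilon(n)=o(\log n)$. Start a conditional sampler at $z_1=\dots=z_n=1$, with the other variables drawn from their conditional law. For every $a<\min(\alpha,1)$, with probability tending to one, the first $n^a$ states all have $K=1$ and a cluster of size at least $n-\log n$.
\end{theorem}

For data from $f_0$ with $k_0\ge2$, Lemma~\ref{lem:lik} shows that $\Delta(P)$ stays bounded away from zero during this time. By Lemma~\ref{lem:T}, the theorem applies to every tuning that makes $T$ consistent.

\subsection{Slowly Vanishing Truncation}\label{sec:fast}

Theorem~1 of \citet{zmd} gives the prior probability of a partition with block sizes $\mathbf n=(n_1,\dots,n_t)$ summing to $N$:
\begin{equation}\label{eq:eppf}
p(\mathbf n)=\frac{\alpha^t\Gamma(\alpha)}{\Gamma(N+\alpha)}\Bigl(\prod_jn_j!\Bigr)\sum_\sigma\prod_{j=1}^t\frac{F(g_{j+1},n_{\sigma_j})}{\phi(g_j)} .
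\end{equation}
Here $\sigma$ ranges over the permutations of the blocks, $g_j=\sum_{l\ge j}n_{\sigma_l}$, and
\[
F(g,k)=\tp+(1-\tp)\epsilon^{-\alpha}I_\epsilon(g+\alpha,k+1),\qquad\phi(g)=g+\alpha(1-\tp)(1-\epsilon^g),
\]
with $I_\epsilon$ the Beta distribution function at $\epsilon$.

Starting from a partition $\mathcal A_0$, the blocked Gibbs sampler repeats three steps.
\begin{enumerate}
\item Draw the labels of the blocks from their conditional law given $\mathcal A_t$.
\item Draw $(b,\beta,\theta)$ from its full conditional, giving $P_t$.
\item Draw each $z_i$ with probabilities proportional to $w_kf_{\theta_k}(y_i)$, giving $\mathcal A_{t+1}$.
\end{enumerate}
Step~1 is an exact form of the label-switching moves of \citet{pr}. It draws $\sigma$ in proportion to its term in \eqref{eq:eppf}, and then geometric gaps between the labels. It uses only the block sizes, and a recursion over subsets performs it in $O(T2^T)$ operations. Step~3 can be done by rejection, generating sticks on demand.

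The key property of the prior is that a block of size $m$ costs what it would under the Dirichlet process, up to a power of $m/\epsilon$, whatever the other blocks are.

\begin{lemma}\label{lem:insert}
For $0<\epsilon\le1/8$, every $m\ge1$, and every $\mathbf n$ with sum $N\ge0$,
\[
\Bigl(\frac\epsilon m\Bigr)^{C}\le\frac{p(\mathbf n,m)}{p(\mathbf n)}\cdot\frac{\Gamma(N+m+\alpha)}{\Gamma(m)\Gamma(N+\alpha)}\le\alpha\epsilon^{-\alpha}.
\]
\end{lemma}

Consequently, the prior cannot hold back a cluster of size much larger than $\log(1/\epsilon)$. If such a cluster appears where the fit is poor, it grows geometrically until the fit changes.

\begin{theorem}[Fast burn-in]\label{thm:fast}
Assume \eqref{eq:data} and let $\eta>0$. There are constants $c,C$, depending only on $\eta,B,\alpha,\tp,\mathcal G$, with the following property. If $n\ge C$, $n^{-c}\le\epsilon\le1/8$, and $\mathcal A_0$ is any partition with at most $\sqrt n$ blocks, then
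\[
\E\,\Delta(P_t)\le\eta\qquad\text{for all }t\ge\epsilon^{-C}(\log n)^2 .
\]
\end{theorem}

For $\epsilon$ of order $1/\log\log n$, the first cut is consistent and the burn-in takes at most $(\log n)^{2+o(1)}$ iterations. For $\epsilon=n^{-2.1}$ and $\alpha=1$, the values used by \citet{zmd}, the same sampler can need at least $n^{1-o(1)}$.

\section{Discussion}

The components behind the first cut are useful when they can hold observations, since a missing cluster can then start to grow there. The same observations make $T$ inconsistent. Counting components only up to the first cut removes this conflict, with no change to the prior.

Several questions remain. Theorem~\ref{thm:fast} counts iterations and concerns the fit. It does not bound the mixing time in total variation, so it does not say when the sampled $K$ settles at $k_0$. Its proof uses Step~1, and we do not know whether that step can be dropped. Theorem~\ref{thm:slow} does not cover moves that change $K$ and the partition together, such as split--merge moves. For unknown scales, it would be of interest to treat all rates of $\epsilon$ and to remove the integrability condition in (C3). Finally, the consistency results assume a correctly specified kernel; see \citet{cai} for what can happen otherwise.

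\appendix
\section{Proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem:lik}]
Taylor expansion in each cell gives
\begin{equation}\label{eq:taylor}
\Bigl|\int\varphi\,d(P-P_0)\Bigr|\le C\|\varphi\|_{C^2(\Theta)}D(P).
\end{equation}
Conversely, the polynomial $\prod_j|\theta-\theta_j^0|^2$ vanishes at the true atoms and is at least $c\rho$. The function $1_{V_j}$, and each coordinate of $(\theta-\theta^0_j)1_{V_j}$, differs by at most $C\rho$ from a polynomial with the same values and gradients at the true atoms. Every polynomial in $\theta$ equals $\int uf_\theta$ for a polynomial $u$. Hence there is a finite set $\mathcal U$ of polynomials with
\begin{equation}\label{eq:mom}
D(P)\le C\max_{u\in\mathcal U}\Bigl|\int u\,(f_P-f_0)\Bigr| .
\end{equation}

Let $h=f_P/f_0-1$. On a ball containing $\Theta$, each $\theta$-derivative of $f_\theta/f_0$ is bounded by a function $\Xi(y)=Ce^{C|y|}$. Enlarging $C$, we have $|h|\le D(P)\Xi$, $1+|h|\le\Xi$ and $1/(1+h)\le\Xi$. For a polynomial $u$, every derivative of
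\[
\theta\mapsto n^{-1/2}\sum_i\Bigl\{\frac{u(y_i)f_\theta(y_i)}{f_0(y_i)}-\int uf_\theta\Bigr\}
\]
has a bounded second moment. By Sobolev embedding, the $C^2$ norm of this function is $O_P(1)$. So \eqref{eq:taylor} gives, uniformly in $P$,
\begin{equation}\label{eq:emp}
\Bigl|\frac1n\sum_iu(y_i)h(y_i)-\int u\,(f_P-f_0)\Bigr|\le O_P(n^{-1/2})D(P).
\end{equation}
By \eqref{eq:mom}, \eqref{eq:emp} and Cauchy--Schwarz, $nD^2\le C\sum_ih(y_i)^2/\Xi(y_i)$ for all $P$, with probability tending to one. Since
\[
\frac{h^2}{2(1+|h|)}\le h-\log(1+h)\le\frac{h^2}{1+h}\le D^2\,\Xi^3,
\]
the sum of $h-\log(1+h)$ over the data lies between $cnD^2$ and $CnD^2$. Finally, \eqref{eq:emp} with $u=1$ gives $|\sum_ih(y_i)|\le O_P(1)\sqrt nD\le O_P(1)+cnD^2/2$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:prior}]
Write $q_k=\int\rho\,dQ_k$. Note that $H(s)=\Pi(\beta_kq_k\le s)\ge\Pi(q\le s)$, and that $\Pi(x_kq_k\le s)\le H(s/\epsilon)$.

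\emph{Lower bound.} Let $\delta$ be a small constant, and abbreviate $x=x_{k_0}$ and $Q=Q_{k_0}$. Require that $K=k_0$ and
\[
\tfrac12\delta\min(\epsilon,s/q_{k_0})\le x\le\delta\min(\epsilon,s/q_{k_0}).
\]
This has probability at least $cH(s/\epsilon)$. Given $x$ and $Q$, all cells have their true masses when
\[
w_j=w_j^0-\frac{w^0_{k_0}\,xQ(V_j)}{1-x+xQ(V_{k_0})},\qquad j<k_0 .
\]
Require $w_1,\dots,w_{k_0-1}$ to be within $\delta s$ of these values, near which their density is bounded below. Then require each $\theta_j$, $j\le k_0$, to be within $\delta s$ of
\[
\theta_j^0-\frac{R_{k_0+1}}{w_j}\int_{V_j}(\theta-\theta_j^0)\,dQ .
\]
The squared distance from this point to $\theta_j^0$ is at most $Cx^2q_{k_0}\le C\delta s$, so $\theta_j\in V_j$. These requirements have conditional probability at least $cs^\kappa$, and they imply $D\le C\delta s\le s$. For later use, on the set just constructed,
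\begin{equation}\label{eq:set}
w_1,\dots,w_{k_0}\ge c,\qquad R_{k_0+1}\ge c\min(\epsilon,s).
\end{equation}

\emph{Upper bound.} On $\{D\le s\}$ each cell has mass above $\max(s_0,\epsilon_0)$. So each cell contains an atom $\theta_l$ with $w_l\ge s_0/(2l^2)$. Choose one such label per cell and call these labels \emph{anchors}. We take a union bound over the anchors. Renumber the cells so that the anchors are $l_1<\dots<l_{k_0}=J$, and put $a=s_0/(2J^2)$. Then $w_{l_j}\ge a$ and $R_J\ge a$. We integrate out four groups of variables in turn.

(i) Given everything else, the last sum in $D$ confines each $\theta_{l_j}\in V_j$ to a ball of radius $s/a$, whose center does not involve the other anchor atoms. This gives a factor $(Cs/a)^{dk_0}$.

(ii) Next integrate out $x_{l_j}$ for $j<k_0$, using the coordinates $X_j=R_{l_j+1}\ge a$. The density of $x_l$ at $t$ is at most $\alpha/t$ for every $\epsilon$, so $X$ has density at most $(\alpha/a)^{k_0-1}$ in this region. With each anchor assigned to its cell, the vector of cell masses is
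\[
u_0+\sum_{j<k_0}X_j(u_j-e_j),
\]
where $e_j$ is the $j$th unit vector and the probability vectors $u_j$ do not depend on $X$. Indeed, $u_j$ describes the breaks after $l_j$, with $l_0=0$, stopped at $l_{j+1}$ unless $j=k_0-1$. On our event $u_j(j+1)\ge a$. The substochastic matrix $U=(u_j(i))_{1\le j,i<k_0}$ therefore describes a chain that is killed within $k_0$ steps with probability at least $a^{k_0}$. Hence $\|(I-U)^{-1}\|_\infty\le k_0a^{-k_0}$. Matching the cell masses to within $s$ gives a factor $Ca^{-C}s^{k_0-1}$.

(iii) The other labels $l<J$ must satisfy $\prod x_l\ge a$ and $v_l\rho(\theta_l)\le s/a$. By Markov's inequality the first condition has probability at most $a^{-1}\{\alpha/(1+\alpha)\}^{J-k_0}$. Since $v_l\ge1-\beta_l$,
\begin{equation}\label{eq:small}
\Pi\{v_l\rho(\theta_l)\le t\}\le\Pi(v_l\le\sqrt t)+\mathcal G(\rho\le\sqrt t)\le Ct^{1/4}.
\end{equation}
If $J>k_0$, the geometric mean of the two bounds gives a factor $Ca^{-1}e^{-cJ}s^{1/8}$.

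(iv) Finally $x_Jq_J\le s/a$, which gives a factor $a^{-\alpha}H(s/\epsilon)$.

There are at most $J^{k_0}$ choices of anchors for each $J$. Summing proves the upper bound on $\Pi(D\le s)$, and shows that the terms with $J>k_0$ contribute at most $Cs^{\kappa+1/8}H(s/\epsilon)$.

If $J=k_0$, the cell of $\theta_{k_0}$ contains no earlier atom, so $x_l\ge R_{k_0}>\epsilon_0$ for $l<k_0$. Thus $\mathcal E$ can fail only through $x_{k_0}>\epsilon$. It suffices to replace (iv) by the bound
\begin{equation}\label{eq:nocut}
\Pi(x_k>\epsilon,\ x_kq_k\le t)\le Ct^\nu H(t/\epsilon).
\end{equation}
This is trivial for $t\ge1$. To prove it, use $q=v_1\rho(\theta_1)+x_1q_1$. On $\{q\le t\}$, if $v_1\ge1/2$ then $\rho(\theta_1)\le2t$ and $x_1q_1\le t$. If $v_1<1/2$ then $v_1\rho(\theta_1)\le t$ and $q_1\le2t$. In each case the two conditions are independent, so by \eqref{eq:small},
\[
\Pi(q\le t)\le Ct^{1/4}H(t/\epsilon)\qquad\text{for all }t>0.
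\]
On the event in \eqref{eq:nocut} we have $x_k=\beta_k$ and $q_k\le t/\epsilon$. For $M\ge1$, either $q_k\le Mt$ or $\beta_k\le1/M$. Its probability is therefore at most
\[
\Pi(q\le Mt)+M^{-\alpha}\Pi(q\le t/\epsilon)\le\{C(Mt)^{1/4}M^\alpha+M^{-\alpha}\}H(t/\epsilon).
\]
Taking $M=t^{-1/(1+8\alpha)}$ proves \eqref{eq:nocut}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:K}]
Let $r=n^{-1/2}$. Apply Lemma~\ref{lem:lik} on the shells $(t-1)r<D\le tr$, and then Lemma~\ref{lem:prior}. Uniformly in $\epsilon\le\epsilon_0$,
\begin{align*}
p_\epsilon(\mathcal E^c\mid y)&\le O_P(1)\,\frac{e^{-cn}+\sum_{1\le t\le s_0/r}e^{-c(t-1)^2}\Pi(D\le tr,\ \mathcal E^c)}{\Pi(D\le r)}\\
&\le O_P(1)\Bigl\{e^{-cn}r^{-\kappa-\alpha}+r^\nu\sum_{t\ge1}e^{-c(t-1)^2}t^{\kappa+\nu+\alpha}\Bigr\}=O_P(r^\nu).
\end{align*}
Both assertions now follow from \eqref{eq:squeeze}, since $\varrho(\epsilon)\to1$ if and only if $\epsilon\to0$.
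\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:general}]
We will choose, in this order, a small $\delta\le\zeta/12$, a large integer $N$, a finite number of moments, and the exponent $a$. Below, $\Psi$ is truncated to those moments, and $\Psi(P)=\int\Psi\,dP$. Put
\[
s=n^{-1/2+\delta},\qquad u=n^{-1/2+3\delta},\qquad\mathcal B=\{|\Psi(P)-\Psi(P_0)|\le s\}.
\]

\emph{Step 1: reduction to prior mass.} Call an event $E$ \emph{negligible} if $\Pi(E\cap\mathcal B)=o(e_n)$, where $e_n=n^{-(\kappa+\alpha)(1/2+\delta)}$. We claim that its posterior probability then tends to zero.

Consider the set where $x_{k_0}\le n^{-1/2-\delta}$, and $w_1,\dots,w_{k_0-1},\theta_1,\dots,\theta_{k_0}$ are within $n^{-1/2-\delta}$ of their true values. It has prior mass at least $ce_n$. By (C3), on this set $f_P$ is within $o(n^{-1/2})$ of $f_0$ in Hellinger distance, so the likelihood ratio tends to one in $L^1$, uniformly. Hence the prior integral of the likelihood ratio is at least $ce_n$, with probability tending to one.

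The empirical moments are within $s/2$ of $\Psi(P_0)$ with probability tending to one. Under any $P\notin\mathcal B$, this event has probability smaller than any power of $1/n$, uniformly, because moments of all orders are bounded on $\Theta$. By Fubini's theorem, on this event the integral of the likelihood ratio over $E$ has expectation at most $\Pi(E\cap\mathcal B)+o(e_n)$. This proves the claim.

\emph{Step 2: a volume bound.} Fix $m$. As in \citet{bs}, the Hilbert basis theorem shows that the linear independence in (C2) already holds for finitely many moments. We use the \L ojasiewicz inequality \citep[Section~2.6]{bcr}: if $F_1,F_2$ are continuous semi-algebraic functions on a compact semi-algebraic set, and $F_2$ vanishes wherever $F_1$ does, then $|F_1|\ge c|F_2|^e$ for some $e$. It follows that, for atoms at mutual distance at least $\tau\le1/2$,
\[
\Bigl|\sum_{j\le m}\{\xi_j\Psi(\theta_j)+\nabla\Psi(\theta_j)\xi_j'\}\Bigr|\ge c\tau^{e}\sum_{j\le m}(|\xi_j|+|\xi'_j|).
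\]
Divide $\Theta^m$ into $O(\tau^{-edm})$ pieces of diameter a small multiple of $\tau^e$. Suppose that $(w,\theta)$ and $(w',\theta')$ have $\tau$-separated atoms in the same piece, and that both satisfy
\begin{equation}\label{eq:target}
\Bigl|\sum_{j\le m}w_j\Psi(\theta_j)-g\Bigr|\le t
\end{equation}
for a given vector $g$. Taylor expansion gives
\begin{equation}\label{eq:inverse}
\sum_j\bigl(|w'_j-w_j|+w_j'|\theta_j'-\theta_j|\bigr)\le C\tau^{-e}t .
\end{equation}
Let $k\ge1$ of the weights vary with a fixed sum, keep the others fixed, and suppose $w_j\ge\underline w_j$ for all $j$. By \eqref{eq:inverse}, the $\tau$-separated solutions of \eqref{eq:target} have $(k-1+md)$-dimensional volume at most
\begin{equation}\label{eq:vol}
\tau^{-C_m}\,t^{k-1}\prod_{j\le m}(t/\underline w_j)^d .
\end{equation}
The constant $C_m$ does not depend on $g$, and it remains valid if more moments are included.

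\emph{Step 3: the event $R_{N+1}>u$ is negligible.} Choose $m$ with $\delta dm\ge\kappa+\alpha+1$, and let $\tau=n^{-1/C_m}$. Outside an event of prior probability $O(n^{-\delta N/2})$, at least $N/2$ labels $l\le N$ have $v_l\ge n^{-\delta}$. If $R_{N+1}>u$, these labels have $w_l\ge n^\delta s$. Their atoms fail to include $m$ that are $\tau$-separated only if all lie within $\tau$ of fewer than $m$ of them. This has probability $O(\tau^{d(N/2-m)})$. Otherwise, take a union bound over the $m$ separated atoms and condition on all other variables. By \eqref{eq:vol} with $k=1$, the probability of $\mathcal B$ is then $O(n^{1-\delta dm})$. For large $N$, all three terms are $O(n^{-\kappa-\alpha})=o(e_n)$.

\emph{Step 4: at most $N$ sizable atoms.} Let $L\le N$ be the first label with $S=R_{L+1}\le u$. On $\mathcal B$,
\begin{equation}\label{eq:head}
\Bigl|\sum_{l\le L}w_l\Psi(\theta_l)-\Psi(P_0)\Bigr|\le Cu .
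\end{equation}
By (C2) and the Hilbert basis theorem, we may include enough moments to determine $P_0$ among measures with at most $N$ atoms. By compactness, the measures in \eqref{eq:head} converge weakly to $P_0$, uniformly. So each true atom has an \emph{anchor}: a label with weight at least $c$ and atom within $o(1)$ of it. Take a union bound over $L$ and the anchors, and let $J$ be the last anchor.

The density of $(w_1,\dots,w_L)$ is at most $C\epsilon^{-\alpha N}S^{\alpha-1}/\prod_{l\le L}R_l$. Here $R_l\ge c$ for $l\le J$, and $R_l\ge\max(w_l,u)$ for all $l\le L$. Use as coordinates $S$, the other weights, and $k_0-1$ of the anchor weights. By \eqref{eq:vol} with fixed $\tau$, the anchor weights and atoms that satisfy \eqref{eq:head} have volume $O(u^\kappa)$. Integrating the remaining variables gives the bound
\begin{equation}\label{eq:base}
C\epsilon^{-\alpha N}(\log n)^Nu^{\kappa+\alpha}.
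\end{equation}
We improve it in three cases. Put $w_*=n^{-1/2+\zeta/2}$ and $\tau=n^{-\zeta/(8C_{k_0+1})}$.

(a) Some other label $l\le L$ has $w_l\ge w_*$, and its atom is at distance at least $\tau$ from all anchor atoms. Applying \eqref{eq:vol} to these $k_0+1$ atoms gains a factor $Cn^{\zeta/8}u/w_*\le Cn^{-\zeta/8}$.

(b) Some other atom is $\theta_l=\theta_j+\xi$, with $j$ an anchor and $|\xi|<\tau$. Fix $\xi$. Moving $\theta_j$ to $\theta_j'$ changes $w_l\Psi(\theta_l)$ by $w_l\nabla\Psi(\theta_j)(\theta_j'-\theta_j)+o(|\theta_j'-\theta_j|)$. So \eqref{eq:inverse} still holds for the anchors, with fixed separation and with $w_j'+w_l$ in place of $w'_j$. Their volume is still $O(u^\kappa)$, and integrating over $\xi$ gains a factor $C\tau^d$.

(c) Some other label $l<J$ has $w_l<w_*$. Since $R_l\ge c$, integrating over $w_l$ gains a factor $Cw_*$.

In each case \eqref{eq:base} is multiplied by $O(n^{-\gamma})$, where $\gamma>0$ depends on neither $\delta$ nor $N$. Choose $\delta$ with $4\delta(\kappa+\alpha)<\gamma/2$, then $N$ as in Step~3, and then $a<1/4$ with $a\alpha N<\gamma/2$. All three cases are negligible.

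Outside these cases, the anchors are the labels $1,\dots,k_0$, and $R_{k_0+1}\le Nw_*+u\le n^{-1/2+\zeta}$. The bound on the anchor weights and atoms follows from \eqref{eq:inverse}. If $\epsilon\le\epsilon_0$, then for large $n$ we have $x_l\ge w_{k_0}>\epsilon$ for $l<k_0$, and $x_{k_0}\le Cn^{-1/4}\le\epsilon$. So $\mathcal E$ holds, and \eqref{eq:squeeze} completes the proof.
\end{proof}

\begin{proof}[\bf Verification of (C1)--(C3) for Gaussian and Laplace components]
In both families the moments are polynomial, the Fisher information is bounded on $\Theta$, and the stated restriction on the scale bounds $\int f_\theta^2/f_0$. A linear relation in (C2) gives the same relation between moment generating functions. For Gaussians it reads
\[
\sum_j(a_j+g_j^{\rm T}t+t^{\rm T}G_jt/2)\exp(\mu_j^{\rm T}t+t^{\rm T}\Sigma_jt/2)=0,
\]
with $G_j$ symmetric. Along a generic line the exponents have distinct growth, so every polynomial factor vanishes. For Laplace components with scales $\sigma_j$ it reads
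\[
\sum_je^{\mu_jt}\Bigl\{\frac{a_j+g_jt}{1-\sigma_j^2t^2}+\frac{G_jt^2}{(1-\sigma_j^2t^2)^2}\Bigr\}=0 .
\]
Distinct exponentials are linearly independent over the rational functions. Among terms with equal $\mu_j$, the poles at $\pm1/\sigma_j$ give $G_j=0$ and then $a_j=g_j=0$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:T}]
Suppose that $n\epsilon\ge c$ along a subsequence. Take the set constructed in the proof of Lemma~\ref{lem:prior}, with $s=n^{-1/2}$. By Lemmas~\ref{lem:lik} and~\ref{lem:prior} and the sum over shells, the reciprocal of its posterior probability is $O_P(1)$. On this set, \eqref{eq:set} gives $R_{k_0+1}\ge c/n$. Given the parameters, the $z_i$ are independent. Each equals a given $j\le k_0$ with probability at least $c/\Lambda_i$, and exceeds $k_0$ with probability at least $c/(n\Lambda_i)$. By the law of large numbers $\sum_i1/\Lambda_i\ge cn$, so $T>k_0$ has conditional probability bounded below. This contradicts consistency.
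\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:slow}]
Let $\pi$ be the joint posterior and $O=\{z_1=\dots=z_n=1\}$. The initial law is at most $\pi/\pi(O)$, and by invariance so is the law after every update. Let $m$ be the number of observations outside the largest cluster, and let $m_*=\delta\log n$ with $\delta\le1$ small. An update cannot change both $K$ and $m$. So the first state outside $\{K=1,\ m\le m_*\}$ belongs to
\[
E_1=\{K=1,\ m>m_*\}\qquad\text{or}\qquad E_2=\{K>1,\ m\le m_*\}.
\]
It suffices to show that $\pi(E_1\cup E_2)/\pi(O)=o(n^{-a})$.

Suppose that the observations outside a given component form the set $I$. The marginal likelihood is then at most $\prod_{i\in I}\Lambda_i$ times its value on $O$. Under the prior, $I$ is uniform given the sticks and $|I|=j$. By Maclaurin's inequality and \eqref{eq:data}, the average of the product is at most $B^j$. Also $\Pi(O)\ge(1-\tp)(1-\epsilon)^n=n^{-o(1)}$. Taking the component with label $1$,
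\[
\frac{\pi(E_1)}{\pi(O)}\le n^{o(1)}\sum_{j>m_*}\frac{(Bn\epsilon)^j}{j!}.
\]
This is smaller than any power of $1/n$, because $n\epsilon/m_*\to0$.

Taking the largest cluster gives $\pi(E_2)/\pi(O)\le n^{o(1)}B^{m_*}\Pi(E_2)$. Given $b_1=1$, the number of $i$ with $z_i\ne1$ equals $j$ with probability
\[
\frac{\alpha\,n!\,\Gamma(j+\alpha)}{j!\,\Gamma(n+1+\alpha)}\le C(j+1)^{\alpha-1}n^{-\alpha}.
\]
On $E_2$ this number is at most $m_*$ or at least $n-m_*$. Hence $\Pi(E_2)\le n^{-\min(\alpha,1)+o(1)}$. It remains to choose $\delta$ with $\delta\log B<\min(\alpha,1)-a$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:insert}]
Fix an ordering $\sigma$ of $\mathbf n$, and write $k_j=n_{\sigma_j}$ and $g_{t+1}=0$. Inserting the new block at position $i\le t+1$ multiplies the corresponding term of \eqref{eq:eppf} by
\[
\frac{\alpha\,m!\,\Gamma(N+\alpha)}{\Gamma(N+m+\alpha)}\;u_i\,F(g_i,m)\prod_{j<i}\frac{F(g_{j+1}+m,k_j)}{F(g_{j+1},k_j)},
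\qquad u_i=\frac1{\phi(g_i+m)}\prod_{j<i}\frac{\phi(g_j)}{\phi(g_j+m)} .
\]
Since $\phi(0)=0$, the sum $\sum_iu_i\{\phi(g_i+m)-\phi(g_i)\}$ telescopes to one. Hence $1/(m+\alpha)\le\sum_iu_i\le1/m$. Moreover $\tp\le F\le\epsilon^{-\alpha}$, and $F$ decreases in its first argument. This proves the upper bound. For the lower bound it suffices to show
\[
\sum_{j\le t}\log\frac{F(g_{j+1},k_j)}{F(g_{j+1}+m,k_j)}\le C\log(m/\epsilon).
\]
Abbreviate $g=g_{j+1}$ and $k=k_j$. If $k\le g$, then
\[
\epsilon^{-\alpha}I_\epsilon(g+\alpha,k+1)\le\epsilon^g\binom{g+k+\alpha}{k}\le2^{\alpha+1-g}.
\]
The values of $g$ are distinct, so these terms sum to at most $C$.

The remaining terms have $g_j>2g_{j+1}$. Put $G=m^2\epsilon^{-2\alpha}$. For $g\ge1$ and $X\sim\mathrm{Beta}(g+\alpha,k+1)$, Markov's inequality gives $F(g,k)\le\E X^{-\alpha}\le C(g_j/g_{j+1})^\alpha$. By telescoping, the terms with $1\le g_{j+1}<g_j<G$ sum to at most $C\log G$.

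The total variation distance between $\mathrm{Gamma}(s)$ and $\mathrm{Gamma}(s+1)$ is at most $s^{-1/2}$. Writing a Beta variable as a ratio of Gamma variables, we get $F(g,k)-F(g+m,k)\le\epsilon^{-\alpha}m/\sqrt g$. The values of $g$ at least double, so the terms with $g_{j+1}\ge G$ sum to at most $C$. At most two terms are left, and each is at most $\log(\epsilon^{-\alpha}/\tp)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:fast}]
\emph{Step 1: the weights given the partition.} Condition on a partition with sizes $\mathbf n$. The weights and atoms are then independent, and the atoms of the empty components are drawn from $\mathcal G$. Let $\omega$ be the weight of a block of size $m$, and let $\mathbf n'$ be the other sizes. For an integer $0\le k<m$, Lemma~\ref{lem:insert} gives
\[
\E(n\omega)^{-k}=n^{-k}\frac{p(\mathbf n',m-k)}{p(\mathbf n',m)}\le(m/\epsilon)^C(m-k)^{-k}.
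\]
Markov's inequality with $k=\lfloor sm/2\rfloor$ gives $\Pr\{n\omega\le(1-s)m\}\le(m/\epsilon)^Ce^{-s^2m/4}$. Integrating over $s\in(0,1)$,
\begin{equation}\label{eq:wt}
\E(m-n\omega)_+\le C\sqrt{m\log(m/\epsilon)} .
\end{equation}

Let $Y_m=\sum(nw_k)^m$, summed over the empty components. Then
\[
\E Y_m=n^m\frac{p(\mathbf n,m)}{p(\mathbf n)},\qquad\E Y_m^2=n^{2m}\frac{p(\mathbf n,2m)+p(\mathbf n,m,m)}{p(\mathbf n)} .
\]
So $\E Y_1\le\alpha\epsilon^{-\alpha}$. For $\log(1/\epsilon)\le m\le n$ we also get $\E Y_m\ge(cm)^m$ and $\E Y_m^2\le(Cm)^{2m}$. If $c'$ is small, the terms with $nw_k<c'm$ contribute at most $(c'm)^{m-1}\E Y_1\le\E Y_m/2$ to the mean. By Cauchy--Schwarz,
\begin{equation}\label{eq:seed}
\Pr(\text{some empty component has }nw_k\ge x)\ge e^{-Cx},\qquad\log(1/\epsilon)\le x\le cn .
\end{equation}

\emph{Step 2: an iteration is close to an EM step.} We use the gradient function of \citet{lindsay},
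\[
\lambda(\theta;P)=\frac1n\sum_i\frac{f_\theta(y_i)}{f_P(y_i)} .
\]
Jensen's inequality gives $\Delta(P)\le\max_\theta\log\lambda(\theta;P)$. By \eqref{eq:data}, $1/B\le\lambda\le B$, and $\ell$ and $\log\lambda$ are Lipschitz in $\theta$ and in $P$, for the $1$-Wasserstein distance $\W$.

Let $\bar y_k$ be the mean of the data with weights proportional to $f_{\theta_k}(y_i)/f_P(y_i)$, and let $\theta_k^+$ be its projection onto $\Theta$. Put $w_k^+=w_k\lambda(\theta_k;P)$ and $P^+=\sum_kw_k^+\delta_{\theta_k^+}$. The weighted mean of $\log(f_{\theta_k^+}/f_{\theta_k})$ is at least $|\theta_k^+-\theta_k|^2/2$, by convexity of $\Theta$. The inequalities of Jensen and Pinsker therefore give
\begin{gather}
\lambda(\theta_k^+;P)\ge\lambda(\theta_k;P),\label{eq:shift}\\
\ell(P^+)-\ell(P)\ge\sum_kw_k^+\Bigl\{\log\frac{w_k^+}{w_k}+\frac{|\theta_k^+-\theta_k|^2}2\Bigr\}\ge c\,\W(P,P^+)^2 .\label{eq:em}
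\end{gather}

Condition on $P_t=P$. The \emph{successor} $(w_k',\theta_k')$ of component $k$ is the component of $P_{t+1}$ attached to the block $\{i:z_i=k\}$. If the block is empty, set $(w_k',\theta_k')=(0,\theta_k^+)$. The block size $n_k$ has mean $\mu_k=nw_k^+$. We claim that
\begin{equation}\label{eq:one}
\E\bigl\{(\mu_k-nw_k')_++\mu_k|\theta_k'-\theta_k^+|\bigr\}\le C\min\Bigl[\mu_k,\sqrt{\mu_k\log\{(1+\mu_k)/\epsilon\}}\Bigr].
\end{equation}
The bound $C\mu_k$ is trivial. For the weight, use $\E|n_k-\mu_k|\le\sqrt{\mu_k}$, \eqref{eq:wt} and Cauchy--Schwarz. For the atom, let $\hat\theta$ be the projection of the block mean onto $\Theta$. Then
\[
\mu_k|\theta_k'-\theta_k^+|\le C|n_k-\mu_k|+n_k|\theta_k'-\hat\theta|+\Bigl|\sum_{i:z_i=k}(y_i-\bar y_k)\Bigr| .
\]
The last sum is centered and, by \eqref{eq:data}, has variance at most $C\mu_k$. Along each ray from $\hat\theta$, the block likelihood restricted to $\Theta$ is $e^{-n_k|\theta-\hat\theta|^2/2}$ times a nonincreasing function. Since the density of $\mathcal G$ is bounded above and below, the middle term has conditional mean at most $C\sqrt{n_k}$. This proves \eqref{eq:one}.

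Let $T_t=|\mathcal A_t|$. We have $\sum_k\min(1,\mu_k)\le2\E(T_{t+1}\mid P_t)$. Summing \eqref{eq:one} with Cauchy--Schwarz gives
\[
\E\,\W(P_{t+1},P_t^+)\le C\sqrt{\E T_{t+1}\log(n/\epsilon)/n} .
\]
The bound on $\E Y_1$ gives $\E T_{t+1}\le\E T_t+B\alpha\epsilon^{-\alpha}$. We may assume $\epsilon^{-\alpha}\le n^{1/5}$, so that $\E T_t\le C\sqrt n$ for $t\le3n^{1/5}$. The errors $\E\,\W(P_{t+1},P_t^+)$ then sum to $o(1)$ over $t\le2n^{1/5}$. Since $0\le\Delta\le\log B$, \eqref{eq:em} yields
\begin{equation}\label{eq:energy}
\E\sum_{t\le2n^{1/5}}\W(P_t,P_{t+1})^2\le C .
\end{equation}

\emph{Step 3: a poor fit forces movement.} Condition on the past up to $P_t$, and suppose that $\Delta(P_t)>\eta$. The set where $\log\lambda(\cdot\,;P_t)\ge3\eta/4$ has $\mathcal G$-measure at least $c$. Let $x=C_0\log(1/\epsilon)$. By \eqref{eq:seed}, with probability at least $\epsilon^C$, some component of $P_{t+1}$ has its atom in this set and weight at least $x/n$. Follow its successors $(w^{(j)},\theta^{(j)})$ in $P_{t+1+j}$.

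Call stage $j$ \emph{growing} if
\[
nw^{(j)}\ge xe^{j\eta/8}\qquad\text{and}\qquad\log\lambda(\theta^{(j)};P_{t+1+j})\ge\eta/4 .
\]
Call it \emph{regular} if the next transition has $nw'\ge e^{-\eta/8}\mu$ and $|\theta'-\theta^+|\le c_0(j+1)^{-2}$, where $c_0$ is small. By \eqref{eq:one} and Markov's inequality, the probability that some growing stage is not regular is at most
\[
C\sum_{j\ge0}(j+1)^2\sqrt{\frac{\log\{(1+xe^{j\eta/8})/\epsilon\}}{xe^{j\eta/8}}}\le\frac12,
\]
once $C_0$ is large.

Let $L=\lceil8\log n/\eta\rceil$. Suppose that every growing stage is regular and that $\sum_{j=0}^{L}\W(P_{t+j},P_{t+j+1})\le c_0$. By \eqref{eq:shift} and the Lipschitz bounds, $\log\lambda$ loses at most $Cc_0\le\eta/2$ along the successors. By induction, all stages up to $L$ are growing. This is impossible, because it gives $w^{(L)}>1$. So the sum of distances exceeds $c_0$ with probability at least $\epsilon^C$. By Cauchy--Schwarz,
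\[
\E\sum_{j=0}^L\W(P_{t+j},P_{t+j+1})^2\ge\frac{c\,\epsilon^C}{L}\Pr\{\Delta(P_t)>\eta\}.
\]
Summing over $t$ and using \eqref{eq:energy},
\[
\sum_{t\le n^{1/5}}\Pr\{\Delta(P_t)>\eta\}\le C\epsilon^{-C}(\log n)^2 .
\]
Take $C'$ large, and then the exponent $c$ in the theorem so small that $\epsilon^{-C'}(\log n)^2\le n^{1/5}$. Since $\Delta$ is bounded, some $t_0\le\epsilon^{-C'}(\log n)^2$ has $\E\Delta(P_{t_0})\le2\eta$.

\emph{Step 4: all later times.} Let $\mathcal L_t$ be the law of $(b,\beta,\theta)$ at iteration $t$. Its Kullback--Leibler divergence from the posterior is nonincreasing in $t$. Up to a constant, this divergence equals $\mathrm{KL}(\mathcal L_t\|\Pi)+n\,\E\Delta(P_t)$. Hence
\[
\E\Delta(P_t)\le2\eta+\mathrm{KL}(\mathcal L_{t_0}\|\Pi)/n,\qquad t\ge t_0 .
\]
Given a partition with $T$ blocks, the density of $(b,\beta,\theta)$ relative to $\Pi$ is at most $n^{CT}$, as we now check. By exchangeability, the probability of the partition given $w$ is at most $T!\prod_jn_j!/n!$. This is at most $n^{CT}p(\mathbf n)$, since each factor $F/\phi$ in \eqref{eq:eppf} is at least $\tp/(n+\alpha)$. Also, the log-likelihood of a block is $Cn$-Lipschitz, so its maximum likelihood is at most $Cn^d$ times its marginal likelihood.

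By convexity, $\mathrm{KL}(\mathcal L_{t_0}\|\Pi)\le C\,\E T_{t_0}\log n\le C\sqrt n\log n$. Thus $\E\Delta(P_t)\le3\eta$ for large $n$ and all $t\ge t_0$. Replacing $\eta$ by $\eta/3$ completes the proof.
\end{proof}

\end{document}
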